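# Asynchronous Iterative Methods at the Critical Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baudet proved that all asynchronous iterations converge for an operator having a Lipschitz matrix $A$ with spectral radius $\rho(A)<1$. We settle the case $\rho(A)\le 1$ for operators that map a product of closed intervals into itself and have a fixed point. All asynchronous iterations, started from any finite set of vectors, converge if and only if no iteration of a simple kind oscillates between two vectors. No monotonicity is assumed, and the result extends to methods with memory. For operators nonexpansive in a weighted maximum norm, approximate oscillations determine the worst-case number of epochs needed to halve the error, up to absolute constants.

The bound 1 cannot be raised. For any larger bound, and already in dimension three, the criterion fails, the nested-box condition is not necessary for convergence, and the convergent operators do not form a Borel set.

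## 1 - Introduction

We are concerned with the solution of

$$x=F(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

by processes that update the components of $x$ independently, using values that may be out of date.

In [5], Chazan and Miranker showed that, for $F(x)=Ax+b$, all such iterations with bounded delays converge exactly when $\rho(|A|)<1$. In [2], Baudet proved convergence with unbounded delays for non-linear operators satisfying

$$|F(x)-F(y)|\le A|x-y| \tag{1.2}$$

componentwise, where $A\ge0$ and $\rho(A)<1$. He also asked for conditions describing the non-linear operators whose asynchronous iterations all converge [2, section 9].

In [7], El Tarazi replaced (1.2) by contraction toward the fixed point in a weighted maximum norm; rates under this hypothesis are given in [8]. The most general of the standard sufficient conditions is that of Bertsekas [3], [4, section 6.2], which asks for a nested sequence of product sets. Üresin and Dubois [16] proved a converse for finite data, and Tsitsiklis [15] gave Lyapunov-type characterizations in a related model. These general results leave one to find the sets or the Lyapunov function. For nonexpansive operators, Tseng, Bertsekas and Tsitsiklis [14] obtained convergence with bounded delays and further conditions on the updates.

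Our criterion is a finite system of equations in two unknown vectors. Theorem 1 shows that it is necessary and sufficient for every operator on a box that has a fixed point and satisfies (1.2) with $\rho(A)\le1$. More generally, the theorem applies whenever the Lipschitz constants in weighted maximum norms have infimum at most 1. Sufficiency holds in Baudet's exact model. Necessity requires that two starting vectors, or transient errors, be allowed.

The criterion resembles Coppel's theorem [6] on interval maps without orbits of period two. Similar two-vector conditions are known for operators monotone in each variable [11], [1], whose extreme values on a box occur at vertices. Without monotonicity this is no longer so, and our main step, lemma 2, overcomes the difficulty for nonexpansive operators. It produces the nested sets that Bertsekas's theorem assumes. The closest use of Brouwer's theorem known to us is Lins's uniqueness criterion for fixed points of nonexpansive maps [12, section 6].

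Sections 2 and 3 contain the definitions. The convergence theorem is proved in section 4 and extended to methods with memory in section 5. Section 6 treats the speed of convergence for nonexpansive operators. Section 7 shows what fails when $\rho(A)$ exceeds 1.

## 2 - The class of asynchronous iterations

A *box* is a product of non-empty closed intervals, possibly unbounded. Throughout, $F=(f_1,\dots,f_n)$ is a Lipschitz map of a box $D=\prod D_i$ into itself. For $w>0$ we write $\|x\|_w=\max_i|x_i|/w_i$. Norms without a subscript, distances and diameters refer to $w=(1,\dots,1)$.

### 2.1 - Definition and epochs

**Definition 1:**

An *asynchronous iteration* starts from vectors $x(0),\dots,x(m-1)$ of $D$, where $m\ge1$. At step $j\ge m$ it *reads* the vector $z(j)$ with components $z_l(j)=x_l(s_l(j))$ and sets

$$x_i(j)=\begin{cases}f_i(z(j))+e_i(j)&\text{if } i\in J_j,\\ x_i(j-1)&\text{if } i\notin J_j.\end{cases}$$

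Here $0\le s_l(j)<j$, each $s_l(j)$ tends to infinity with $j$, and each index belongs to infinitely many of the (possibly empty) sets $J_j$.

The iteration is *exact* if all $e_i(j)$ vanish. It is *perturbed* if $e_i(j)\to0$ and the iterates remain in $D$. It has *bounded delays* if, for some $d$, we always have $s_l(j)\ge j-d$ and every index is updated in any $d$ consecutive steps. ∎

Baudet's iterations are the exact ones with $m=1$.

As in [2], we divide the steps into *epochs*. Let $j_0=m$. Let $j_{p+1}$ be the least integer greater than $j_p$ such that, for all $j\ge j_{p+1}$ and all $l$, we have $l\in J_k$ for some $k$ with $j_p\le k\le s_l(j)$. Epoch $p$ consists of the steps $j_p\le j<j_{p+1}$. Every component is updated in every epoch, and

$$\text{for } j\ge j_{p+1},\text{ each component of } x(j) \text{ and of } z(j) \text{ was computed at a step}\ge j_p. \tag{2.1}$$

With bounded delays, an epoch has at most $2d$ steps.

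For a compact box $B\subset D$, let $\Phi(B)$ be the smallest box containing $F(B)$. Suppose that a compact box $C$ with $F(C)\subset C$ contains the starting vectors of an exact iteration. The boxes $\Phi^p(C)$ decrease, and induction with (2.1) gives

$$x(j),\,z(j)\in\Phi^p(C)\quad\text{for } j\ge j_p. \tag{2.2}$$

### 2.2 - Two-step iterations

A *mix* of $u$ and $v$ is a vector $z$ with $z_l\in\{u_l,v_l\}$ for every $l$. A *two-step iteration* starts from $y(0),y(1)$ and computes each $y_i(q+1)$ as the value of $f_i$ at a mix of $y(q-1)$ and $y(q)$. The pattern of the mix depends only on $i$ and on the parity of $q$.

Computing the components one at a time, in a sweep of $n$ steps for each $q\ge1$, makes this an exact asynchronous iteration with $m=2$ and delays at most $2n$. By induction, epoch $p$ begins no later than sweep $2p+1$. Hence $y(2p+2)$ and $y(2p+3)$ are iterates of index at least $j_p$.

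## 3 - Critical operators and reproducing pairs

### 3.1 - Critical operators

**Definition 2:**

Let $\mu(F)$ be the infimum, over $w>0$, of the Lipschitz constant of $F$ for $\|\cdot\|_w$. The operator is *nonexpansive* if $\|F(x)-F(y)\|\le\|x-y\|$ on $D$. ∎

An operator that is nonexpansive for some $\|\cdot\|_w$ becomes nonexpansive after rescaling the variables.

Under (1.2) we have $\mu(F)\le\rho(A)$. Indeed, for each $\omega>\rho(A)$ there is $w>0$ with $Aw\le\omega w$ [2, section 4]. The infimum $\mu(F)$ need not be attained, and the following lemma deals with this.

**Lemma 1:**

If $\mu(F)\le1$, the indices can be partitioned into blocks $I_1,\dots,I_q$, and the variables rescaled, so that for $i\in I_k$:

(a) $f_i$ depends only on the variables of $I_1\cup\dots\cup I_k$;

(b) $|f_i(x)-f_i(y)|\le\|x-y\|$ whenever $x$ and $y$ agree outside $I_k$.

**Proof:**

Draw an arc from $i$ to $l$ if $f_i(x)\ne f_i(y)$ for two points differing only in component $l$. Fix one such difference quotient, of absolute value $c_{il}>0$. Take the strongly connected components as blocks, ordered so that no arc leads to a later block. Since $D$ is a box, (a) holds.

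Choose weights $w^\nu$ with Lipschitz constants $L_\nu\le2$ and $\limsup L_\nu\le1$. Each arc gives $c_{il}w_l^\nu\le2w_i^\nu$, so the ratios of weights within a block are bounded. For $i,x,y$ as in (b),

$$|f_i(x)-f_i(y)|/w_i^\nu\le L_\nu\max_{l\in I_k}|x_l-y_l|/w_l^\nu .$$

This inequality is unchanged if we divide the weights of each block by their maximum. A subsequence of the normalized weights converges to a positive vector $w$. Passing to the limit and rescaling by $w$ gives (b). ∎

### 3.2 - Reproducing pairs

**Definition 3:**

For $\varepsilon\ge0$, a pair $(u,v)\in D\times D$ is an *$\varepsilon$-pair* if, for each $i$, there are mixes $z,z'$ of $u$ and $v$ with

$$|f_i(z)-u_i|\le\varepsilon,\qquad |f_i(z')-v_i|\le\varepsilon .$$

A $0$-pair is called a *reproducing pair*. It is *trivial* if $u=v$. ∎

Two distinct fixed points form a non-trivial reproducing pair.

The mixes of definition 3 specify a two-step iteration with $y(0)=u$ and $y(1)=v$. We use the patterns $z$ to compute iterates of even index and the patterns $z'$ for those of odd index, with the latest even and odd iterates in place of $u$ and $v$. For a reproducing pair, this iteration is $u,v,u,v,\dots$. For an $\varepsilon$-pair of a nonexpansive operator, induction gives

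$$\|y(q)-u\|\le(q-1)\varepsilon\ \ (q\ge2\text{ even}),\qquad\|y(q)-v\|\le(q-1)\varepsilon\ \ (q\text{ odd}). \tag{3.1}$$

Let $F$ be nonexpansive with a fixed point $\xi$. The box $C_r=\{x\in D:\|x-\xi\|\le r\}$ is compact and invariant. Define

$$\Delta_r(\varepsilon)=\max\{\|u-v\| : (u,v)\text{ is an }\varepsilon\text{-pair with }u,v\in C_r\}.$$

There are only finitely many patterns of mixes. By compactness, the maximum is attained and $\Delta_r(\varepsilon)\to\Delta_r(0)$ as $\varepsilon\to0$.

## 4 - Convergence theorem

We first show that a box which nearly reproduces itself yields an approximate pair of comparable size.

**Lemma 2:**

Let $F$ be nonexpansive and map a compact box $C$ into itself. Let $B=\prod[a_i,b_i]\subset C$ satisfy

$$\min_Bf_i\le a_i+\varepsilon,\qquad\max_Bf_i\ge b_i-\varepsilon\qquad(i=1,\dots,n).$$

Then there is an $\varepsilon$-pair $(u,v)$ in $C$ with $\operatorname{diam}B\le2\|u-v\|$.

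**Proof:**

For $u,v\in C$, put $t=\|u-v\|/2$. Let $g_i^-$ and $g_i^+$ be the least and greatest values of $f_i$ on the mixes of $u$ and $v$. The formulas

$$u_i'=\min(g_i^-,\,a_i+t),\qquad v_i'=\max(g_i^+,\,b_i-t)$$

define a continuous map of $C\times C$ into itself. By Brouwer's theorem it has a fixed point $(u,v)$.

At this point $u_l-t\le a_l$, $v_l+t\ge b_l$ and $|u_l-v_l|\le2t$ for every $l$. The intervals $[u_l-t,u_l+t]$ and $[v_l-t,v_l+t]$ therefore meet, and their union contains $[a_l,b_l]$. It follows that $\operatorname{diam}B\le4t$, and that every point of $B$ is within $t$ of a mix of $u$ and $v$.

Since $F$ is nonexpansive,

$$g_i^-\le\min_Bf_i+t\le a_i+t+\varepsilon .$$

As $u_i=\min(g_i^-,a_i+t)$, this gives $0\le g_i^--u_i\le\varepsilon$. Likewise $0\le v_i-g_i^+\le\varepsilon$. The values $g_i^\pm$ are attained at mixes, so $(u,v)$ is an $\varepsilon$-pair. ∎

**Lemma 3:**

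If $F$ is nonexpansive with a fixed point $\xi$, then for $r>0$ and $p\ge1$,

$$\xi\in\Phi^p(C_r)\qquad\text{and}\qquad\operatorname{diam}\Phi^p(C_r)\le2\Delta_r(r/p).$$

**Proof:**

We may assume $\xi=0$. Write $B_k=\Phi^k(C_r)=\prod[a_i^k,b_i^k]$; each of these boxes contains $0$. Put $\varepsilon=r/p$ and define $B=\prod[a_i,b_i]$ by

$$a_i=\min\Big(0,\min_{0\le k\le p}\big(a_i^k+(p-k)\varepsilon\big)\Big),\qquad b_i=\max\Big(0,\max_{0\le k\le p}\big(b_i^k-(p-k)\varepsilon\big)\Big).$$

Then $B_p\subset B\subset C_r$, and every point of $B_k$ is within $(p-k)\varepsilon$ of $B$.

If $b_i=0$, then $\max_Bf_i\ge f_i(0)=b_i$. If $b_i>0$, then $b_i=b_i^k-(p-k)\varepsilon$ for some $k\ge1$, because $b_i^0\le p\varepsilon$. Choose $x\in B_{k-1}$ with $f_i(x)=b_i^k$, and $x'\in B$ within $(p-k+1)\varepsilon$ of $x$. Then $f_i(x')\ge b_i-\varepsilon$.

The lower endpoints are treated in the same way, and lemma 2 applies to $B$. ∎

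**Lemma 4:**

Let $F$ be nonexpansive with a fixed point $\xi$, and suppose $\Delta_r(0)=0$ for some $r>0$. Then every perturbed iteration converges to $\xi$. In particular, all reproducing pairs in $D$ are trivial.

**Proof:**

Fix $0<\eta\le r$ and put $B_k=\Phi^k(C_\eta)$. By lemma 3, $B_K\subset C_{\eta/2}$ for some $K\ge1$. Let $\varepsilon=\eta/(4K)$ and

$$Q=\{x\in D:\operatorname{dist}(x,B_k)\le2k\varepsilon\ \text{ for }0\le k\le K\}.$$

This is a box $\prod Q_i$ with $\xi\in Q\subset C_\eta$.

Let $x\in Q$, and let $y\in D$ satisfy $\|y-F(x)\|\le2\varepsilon$. Nonexpansiveness gives $\operatorname{dist}(y,B_{k+1})\le2(k+1)\varepsilon$ for $0\le k<K$. The case $k=K-1$ also gives $y\in C_\eta=B_0$. Hence $y\in Q$.

Now take $z\in D$ with $\operatorname{dist}(z,Q)\le s$, and let $x$ be a nearest point of $Q$. Any $t\in D_i$ with $|t-f_i(z)|\le\varepsilon$ is within $s+\varepsilon$ of $f_i(x)$. Since $Q_i$ contains all points of $D_i$ within $2\varepsilon$ of $f_i(x)$,

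$$\operatorname{dist}(t,Q_i)\le\max(s-\varepsilon,0). \tag{4.1}$$

Given a perturbed iteration, choose $p$ so that $|e_i(j)|\le\varepsilon$ for $j\ge j_p$, and let $s=\max_{j<j_p}\operatorname{dist}(x(j),Q)$. By (4.1) and induction on $j$, all the vectors $x(j)$ and $z(j)$ are within $s$ of $Q$. By (4.1), (2.1) and induction on $k$, they are within $\max(s-k\varepsilon,0)$ of $Q$ for $j\ge j_{p+k}$.

The iterates thus eventually remain in $C_\eta$, and $\eta$ is arbitrary. The last assertion follows because a non-trivial pair gives a divergent iteration. ∎

We can now state the main result.

**Theorem 1:**

Let $F$ map a box $D$ into itself and have a fixed point $\xi$. Assume $\mu(F)\le1$, as is the case when (1.2) holds with $\rho(A)\le1$. The following are equivalent:

(i) every asynchronous iteration, exact or perturbed, converges to $\xi$;

(ii) every exact asynchronous iteration converges;

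(iii) every two-step iteration converges;

(iv) every reproducing pair is trivial.

**Proof:**

The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) follow from sections 2.2 and 3.2.

Assume (iv), and take the blocks of lemma 1. Let $G_k$ be the operator on block $I_k$ obtained from $F$ by fixing the other variables at their values in $\xi$. It is nonexpansive and fixes the corresponding part $\xi^k$ of $\xi$.

We claim that each $G_k$ has only trivial reproducing pairs. Otherwise, let $k$ be the last block for which this fails. By lemma 4, $G_k$ has non-trivial pairs $(u^\nu,v^\nu)$ tending to $(\xi^k,\xi^k)$. We extend one of them to a pair of $F$.

Write $\xi=(\xi^-,\xi^k,\xi^+)$ according to the earlier blocks, block $k$, and the later blocks. Let $F^+$ denote the components of $F$ in the later blocks; if there are none, omit $y^\nu$ below. Let $C^+$ be the part of their domain within distance 1 of $\xi^+$, and let $\pi$ be the componentwise projection onto $C^+$. Brouwer's theorem gives $y^\nu\in C^+$ with

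$$y^\nu=\pi F^+(\xi^-,u^\nu,y^\nu).$$

Any limit point $y$ satisfies $y=\pi F^+(\xi^-,\xi^k,y)$. In block $k+1$ this equation says that $y$ is fixed by $G_{k+1}$, since that operator preserves the ball of radius 1 about $\xi^{k+1}$. By the choice of $k$, its only fixed point is $\xi^{k+1}$. Continuing block by block gives $y=\xi^+$.

Hence $F^+(\xi^-,u^\nu,y^\nu)\to\xi^+$, and for large $\nu$ the projection has no effect. Then

$$(\xi^-,u^\nu,y^\nu),\qquad(\xi^-,v^\nu,y^\nu)$$

is a non-trivial reproducing pair of $F$. This contradicts (iv) and proves the claim.

Finally, consider a perturbed iteration of $F$, and suppose that its components in the blocks before $I_k$ converge to those of $\xi$. The corresponding components of $z(j)$ have the same limits. Since $F$ is Lipschitz, the components in $I_k$ form a perturbed iteration of $G_k$. They converge to $\xi^k$ by lemma 4, and induction on $k$ proves (i). ∎

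### 4.1 - Particular cases and examples

If $D$ is bounded, the fixed point exists by Brouwer's theorem.

If $F$ contracts some $\|\cdot\|_w$ by a factor $\omega<1$, it has a fixed point. Moreover, a reproducing pair satisfies $\|u-v\|_w\le\omega\|u-v\|_w$, so (iv) holds. This recovers Baudet's theorem. A contraction given on another closed set extends componentwise to $\mathbb R^n$ with the same constant [13], so the restriction to boxes loses nothing for iterations that read only vectors of that set.

For $F(x)=Ax+b$ on $\mathbb R^n$ with a fixed point $\xi$ and $\rho(|A|)=1$, a non-negative eigenvector $w=|A|w$ gives the pair $(\xi-w,\xi+w)$. This agrees with [5].

Non-linear operators can behave differently. On $\mathbb R^2$, take $f_1=f_2=|x_1-x_2|/2$, which is monotone in neither variable. For any weights, $F$ preserves the norm of $(t,-t)$, so the theorems of [2] and [7] do not apply. The entries of a reproducing pair are non-negative, and the largest one, $M$, satisfies $M\le M/2$. Thus (iv) holds.

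Two starting vectors are really needed for (ii) ⇒ (iv). With med denoting the median, let

$$F(x)=\big(\operatorname{med}(x_1,x_2,0),\ \operatorname{med}(-x_1,x_2,0)\big).$$

This nonexpansive operator has the reproducing pair $(-1,-1),(1,1)$. However, each closed quadrant is invariant. On it one component of $F$ vanishes identically, and the other vanishes when either variable is zero. Every exact iteration with $m=1$ therefore reaches $0$.

In contrast, (i) restricted to $m=1$ is still equivalent to (iv), because a single error can create the second starting vector.

## 5 - Iterations with memory

Let $F$ now map $D^M$ into $D$. An iteration with memory reads $M$ vectors at each step, each subject to the conditions of definition 1 [2, section 5].

A fixed point is a solution of $F(\xi,\dots,\xi)=\xi$. We define $\mu(F)$ using the largest of the weighted norms of the $M$ arguments. In pairs and two-step iterations, each argument is a mix of its own. Baudet's condition

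$$|F(x^1,\dots,x^M)-F(y^1,\dots,y^M)|\le A\max_k|x^k-y^k|$$

again implies $\mu(F)\le\rho(A)$.

**Theorem 2:**

If $F:D^M\to D$ has a fixed point and $\mu(F)\le1$, statements (i) to (iv) of theorem 1 are equivalent for iterations with memory.

**Proof:**

Define the epochs using all $M$ vectors read, and let $\Phi(B)$ be the smallest box containing $F(B^M)$. Then (2.1) and (2.2) hold.

In lemma 1, draw an arc from $i$ to $l$ if $f_i$ depends on component $l$ of any argument. In lemmas 2 to 4, the estimates are obtained by replacing a point of a box with a nearby mix or a nearby point of another box. Make this replacement in each argument; the maximum distance, and hence every estimate, is unchanged.

In the proof of theorem 1, evaluate $F^+$ with all $M$ arguments equal to $(\xi^-,u^\nu,y^\nu)$. The remaining steps are the same. ∎

## 6 - On the complexity of asynchronous iterations

We return to operators without memory. The function $\Delta_r$ involves no schedule, yet it controls the worst behavior over all schedules.

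Fix $r>0$ and put $\kappa=\sup_{\varepsilon>0}\Delta_r(\varepsilon)/\varepsilon$. Let $P$ be the least $p\ge1$ such that every exact iteration started in $C_r$ satisfies

$$\|x(j)-\xi\|\le\tfrac12\max_{k<m}\|x(k)-\xi\|\qquad\text{for all }j\ge j_p.$$

Either quantity may be infinite.

**Theorem 3:**

Let $F$ be nonexpansive on a box, with a fixed point $\xi$.

(a) Every exact iteration started in $C_r$ satisfies

$$\|x(j)-\xi\|\le2\Delta_r(r/p)\quad(j\ge j_p,\ p\ge1),\qquad\limsup_{j,k\to\infty}\|x(j)-x(k)\|\le2\Delta_r(0).$$

The factor 2 in the second inequality is best possible, even for $n=2$.

(b) We have $\kappa/8-1\le P\le4\kappa+1$.

**Proof:**

The inequalities of (a) follow from (2.2) and lemma 3.

For sharpness, take $D=[-1,1]^2$, $\xi=0$, $r=1$, and

$$f_1(x)=\operatorname{med}(x_2,\,|x_1|-1,\,1-|x_1|),\qquad f_2(x)=\operatorname{med}(x_1,\,|x_2|-1,\,1-|x_2|).$$

The iteration $x(j)=F(x(j-2))$, started from $(1,0)$ and $(-1,0)$, returns to both points infinitely often. It remains to show $\Delta_1(0)\le1$.

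Suppose that a reproducing pair has $\|u-v\|>1$. By symmetry, assume $\{u_2,v_2\}=\{-\alpha,\beta\}$ with $\alpha,\beta>0$ and $\alpha+\beta>1$. Since $f_2(z)$ lies between $0$ and $z_1$, we have $\{u_1,v_1\}=\{-\alpha',\beta'\}$ with $\alpha'\ge\alpha$ and $\beta'\ge\beta$. Every mix $z$ then has $|z_2|\ge\min(\alpha,\beta)$, so $|f_2(z)|\le1-\min(\alpha,\beta)$. This gives $\max(\alpha,\beta)\le1-\min(\alpha,\beta)$, a contradiction.

For the upper bound in (b), let $r'\le r$ be the initial error; the case $r'=0$ is trivial. By (a), the error after $p$ epochs is at most $2\Delta_{r'}(r'/p)\le2\kappa r'/p$. Take $p=\lfloor4\kappa\rfloor+1$.

For the lower bound, suppose $P$ is finite. Take an $\varepsilon$-pair in $C_r$ and put $R=\max(\|u-\xi\|,\|v-\xi\|)$. In the associated two-step iteration, $y(2P+2)$ and $y(2P+3)$ are within $R/2$ of $\xi$, by section 2.2. By (3.1), they are within $(2P+2)\varepsilon$ of $u$ and $v$ respectively. Hence $R\le R/2+(2P+2)\varepsilon$, and

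$$\|u-v\|\le2R\le8(P+1)\varepsilon .$$

Thus $\kappa\le8(P+1)$. ∎

When $\kappa$ is finite, lemma 3 gives $\Phi^p(C_{r'})\subset C_{r'/2}$ for $p=\lfloor4\kappa\rfloor+1$ and all $r'\le r$. The halving can therefore be repeated, and convergence is linear in the number of epochs. For a contraction with factor $\omega$ we have $\kappa\le2/(1-\omega)$.

Linear convergence also holds for every nonexpansive operator with a fixed point that satisfies (iv) and is affine on each of finitely many polyhedra covering $D$. Indeed, the triples $(u,v,\varepsilon)$ with $0\le\varepsilon\le2r$ and $(u,v)$ an $\varepsilon$-pair in $C_r$ form a finite union of polytopes. At a vertex with $\varepsilon=0$ we have $u=v$. So an inequality $\|u-v\|\le c\varepsilon$ holds at all vertices, and by convexity on each polytope. Hence $\kappa\le\max(c,1)$.

## 7 - Beyond the critical constant

For a compact box $D$, let $\mathcal L(A)$ be the space of self-maps of $D$ satisfying (1.2), with the uniform metric. For each $k$, the operators having a reproducing pair with $\|u-v\|\ge1/k$ form a closed set. When $\rho(A)\le1$, theorem 1 thus shows that the operators whose exact iterations all converge form a countable intersection of open sets.

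We show that this, and the criterion itself, fail immediately above 1. All iterations in this section are exact.

Recall the condition of [3], [4]. It asks for non-empty product sets $X(0)\supset X(1)\supset\cdots$ with $F(X(k))\subset X(k+1)$, such that every limit point of a sequence $y^k\in X(k)$ is a fixed point. The starting vector must lie in $X(0)$.

**Theorem 4:**

Let $\gamma>1$ and $D=[0,1]\times[0,2]\times[0,1]$. There is a matrix $A\ge0$ with $\rho(A)<\gamma$ and the following properties.

(a) For some $F\in\mathcal L(A)$, all iterations with bounded delays converge, so all reproducing pairs are trivial, but an iteration with $m=1$ diverges.

(b) For some $F\in\mathcal L(A)$, all iterations converge to the same fixed point, but the nested-set condition cannot be met with $(0,0,3/4)\in X(0)$.

(c) The set of $F\in\mathcal L(A)$ whose iterations all converge is not Borel. This holds whether we require $m=1$ or allow every $m$.

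### 7.1 - A family of operators

Choose $\lambda>1$ and $0<\delta<1$, algebraically independent over $\mathbb Q$, with $\lambda+\sqrt{2\delta}<\gamma$. For a 1-Lipschitz function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$, define $F_\psi$ by

$$\begin{aligned}f_1(x)&=\min\big(1,\ \max(\lambda x_1,\ \delta|x_2-1|)\big),\\ f_2(x)&=\min\big(2-2x_1,\ \max(\lambda x_2,\ \psi(x_3))\big),\\ f_3(x)&=x_3/2 .\end{aligned}$$

This operator maps $D$ into itself and fixes $\xi=(1,0,0)$. It satisfies (1.2) with

$$A=\begin{pmatrix}\lambda&\delta&0\\2&\lambda&1\\0&0&1/2\end{pmatrix},\qquad\rho(A)=\lambda+\sqrt{2\delta}.$$

We tag values of the first two components with their index and consider four *moves*:

$$(1,a)\to(1,\lambda a),\quad(1,a)\to(2,2-2a),\quad(2,b)\to(2,\lambda b),\quad(2,b)\to(1,\delta|b-1|).$$

Apart from $(1,1)$ and $(2,\psi(z_3))$, every such value computed at a step results from a move applied to a value read. Call a tagged number *live* if a finite, possibly empty, sequence of moves takes it to $(2,1)$.

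**Lemma 5:**

For a live number this sequence is unique; we call its length the *height*. There are only countably many live numbers, and $(1,1)$ and $(2,0)$ are not among them.

**Proof:**

Put $X=1/\delta$ and $Y=1/\lambda$, and regard $\mathbb Q[X,Y]\subset\mathbb R$ as a polynomial ring. For a move $(i,c)\to(i',c')$, we have

- $c=Yc'$ if $i=i'$;
- $c=1-c'/2$ if $(i,i')=(1,2)$;
- $c=1\pm Xc'$ if $(i,i')=(2,1)$.

By induction on the length of the sequence, a live number is a non-zero element of $\mathbb Q[X,Y]$. Its constant term is $0$ if the first move keeps the tag. Otherwise the constant term is $1$ for tag 2, and $1$ or $1/2$ for tag 1.

A first move that changes the tag has $c\ne1$, since $c'\ne0$. The tagged number therefore determines the first move, or that the sequence is empty. Uniqueness follows by induction, and these descriptions also give the remaining assertions. ∎

In particular, $(2,\lambda^{-N})$ has height $N$ for every integer $N\ge0$.

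For an iteration of $F_\psi$, let $H(p)$ be the largest height of a live value computed in epoch $p$. Let $h(p)$ be the largest height of a live number $(2,\psi(z_3(j)))$ with $j$ in epoch $p$. Empty maxima are $-\infty$.

**Lemma 6:**

We have

$$H(p)+p\le\max\Big(H(0),\ \max_{1\le q\le p}\big(h(q)+q\big)\Big). \tag{7.1}$$

If $H(p)<0$ and $H(p+1)<0$ for some $p$, the iteration converges to $\xi$.

In particular, all iterations converge to $\xi$ if, for each $t\in[0,1]$, only finitely many $k$ make $(2,\psi(2^{-k}t))$ live.

**Proof:**

Take a live value of greatest height computed in epoch $p\ge1$. If it is not $(2,\psi(z_3(j)))$, it results from a move applied to a value read, whose height is $H(p)+1$ by lemma 5. By (2.1) and maximality, that value was computed in epoch $p-1$. Thus $H(p)\le\max(h(p),H(p-1)-1)$, which gives (7.1).

If $H(p)$ and $H(p+1)$ are negative, no step of epoch $p+1$ reads $z_2=1$. The values of $x_1$ computed in that epoch therefore have a positive minimum $\alpha$. Since $f_1(z)\ge\min(1,\lambda z_1)$, (2.1) and induction show that all later computed values are at least $\alpha$. They show next that

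$$x_1(j),\,z_1(j)\ge\min(1,\lambda^k\alpha)\qquad\text{for }j\ge j_{p+2+k}.$$

So eventually $x_1=z_1=1$, and then $x_2=0$. Also $x_3\to0$.

Finally, a value of $z_3$ read in epoch $q$ has the form $2^{-k}t$, where $k\ge q$ and $t$ is one of finitely many starting values. Under the last hypothesis, $h(q)=-\infty$ for large $q$, and (7.1) makes $H(p)$ eventually negative. ∎

**Lemma 7:**

If $\psi(2^{-k}t)\in\{\lambda^{-N}:N\ge0\}$ for infinitely many $k$, some iteration started from $(0,0,t)$ diverges.

**Proof:**

We proceed in rounds, each beginning at a vector $(0,0,\tau)$. Current values are read unless otherwise stated.

1. Update $x_3$ at least once, until $\psi(x_3)=\lambda^{-N}$ for some $N$.
2. Update $x_2$ exactly $N+1$ times, reaching $(0,1,\tau')$.
3. Update $x_1$ repeatedly, reading $z_2=0$ from the beginning of the round. Its values $\delta,\lambda\delta,\dots$ reach $1$.
4. Update $x_2$, obtaining $0$.
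5. Update $x_1$, reading the vector reached in stage 2. The result is $(0,0,\tau')$.

Each round is finite, updates every component, and reads nothing from before its beginning. Definition 1 is therefore satisfied, while $x_2$ takes both values $0$ and $1$ in every round. ∎

### 7.2 - Proof of theorem 4

Let $I$ be a closed interval contained in an open interval $U\subset(1/2,1)$, and let $k\ge0$ be an integer. For all sufficiently small $\eta>0$, the *bump*

$$t\mapsto\min\big(\eta,\ \operatorname{dist}(t,\mathbb R\setminus2^{-k}U)\big)$$

equals $\eta$ on $2^{-k}I$ and vanishes outside $2^{-k}U$. Bumps with distinct $k$ have disjoint supports, so their sum is an admissible $\psi$.

Write $t\in(0,1]$ as $2^{-l}\theta$, with $l\ge0$ an integer and $\theta\in(1/2,1]$. The bump is non-zero at $2^{-k'}t$ only if $\theta\in U$ and $k'+l=k$.

For (a) and (b), take $I=\{3/4\}$ and $U_\nu=(3/4-2^{-\nu-2},\,3/4+2^{-\nu-2})$, $\nu\ge1$. Choose increasing positive integers $k_\nu$ and $N_\nu$ successively, so that $\lambda^{-N_\nu}$ is small enough for the bump $(I,U_\nu,k_\nu)$ and

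$$k_{\nu+1}>\nu(k_\nu+N_\nu).$$

Each $\theta\ne3/4$ lies in only finitely many $U_\nu$.

*Part (a).* Let $\psi$ be the sum of these bumps with $\eta_\nu=\lambda^{-N_\nu}$. Lemma 7, with $t=3/4$, gives a divergent iteration.

Now consider an iteration with bounded delays, whose epochs have at most $E$ steps. In epoch $q$ we have $z_3=2^{-k}t$, with $t$ a starting value and $q\le k\le E(q+1)$. For large $q$, therefore, $\psi(z_3)\ne0$ is possible only when $z_3=2^{-k_\nu}\cdot3/4$ with

$$q\le k_\nu\le E(q+1)+c,$$

where $c$ depends only on the starting vectors. The corresponding height is $N_\nu$.

Take $\nu$ large, and let $p$ be $k_\nu+N_\nu+1$ or $k_\nu+N_\nu+2$. Then $k_{\nu+1}>E(p+1)+c$, so the right side of (7.1) is at most $k_\nu+N_\nu<p$. Thus $H$ is negative at two consecutive epochs, and lemma 6 gives convergence.

*Part (b).* Choose instead $0<\eta_\nu<\lambda^{-N_\nu}$ so that $\lambda^{N_\nu}\eta_\nu\to1$ and $(2,\eta_\nu)$ is not live. This is possible because the live numbers are countable. By the last assertion of lemma 6, all iterations converge to $\xi$.

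Suppose that nested sets exist with $(0,0,3/4)\in X(0)$. Since $X(0)$ is an invariant product set, its third factor contains every $2^{-k}\cdot3/4$. Its second factor then contains $\lambda^q\eta_\nu$ for $0\le q\le N_\nu$. Its closure therefore contains

$$K=\{0\}\times\{\lambda^{-q}:q\ge0\}\times\{0\}.$$

We have $f_1(0,1,0)=0$, $f_2(0,\lambda^{-q-1},0)=\lambda^{-q}$, and $f_3=0$ on $K$. So any product set containing $F(K)$ contains $K$. By continuity and induction, $K$ lies in the closure of every $X(k)$. Hence $(0,1,0)$ is the limit of a sequence $y^k\in X(k)$. It is not a fixed point, which is a contradiction.

*Part (c).* A *tree* is a set of finite sequences of natural numbers closed under taking initial segments. In the product topology, the trees with no infinite branch do not form a Borel set [10, section 27.A]. Such trees were used by Harel [9] to analyze the termination of programs under fair scheduling, which is the model for the following reduction.

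To each finite sequence $\sigma$, assign a non-degenerate closed interval $I_\sigma$ inside an open interval $U_\sigma\subset(1/2,1)$. Arrange that the intervals $U_{\sigma'}$, for the one-term extensions $\sigma'$ of $\sigma$, are disjoint subsets of $I_\sigma$. Choose distinct integers $k(\sigma)\ge0$. Let $\psi_\sigma$ be a bump for $(I_\sigma,U_\sigma,k(\sigma))$ whose value $\eta$ is a negative integer power of $\lambda$.

For a tree $T$, put $\psi_T=\sum_{\sigma\in T}\psi_\sigma$. Since $\psi_\sigma\le2^{-k(\sigma)}$, the map $T\mapsto F_{\psi_T}$ is continuous.

If $T$ has an infinite branch, the intervals $I_\sigma$ along it have a common point $t$. Lemma 7 gives a divergent iteration with $m=1$.

If $T$ has no infinite branch, each $\theta$ lies in $U_\sigma$ for only finitely many $\sigma\in T$, because these sequences form a chain. By lemma 6, all iterations converge.

For either convention on $m$, the set in (c) thus has a non-Borel inverse image under a continuous map. It is therefore not Borel. ∎

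## 8 - Concluding remarks

For operators on a box with a fixed point and $\mu(F)\le1$, theorem 1 answers Baudet's question when several starting vectors are allowed. Convergence under arbitrary delays is decided by pairs of vectors. For nonexpansive operators, theorem 3 shows that approximate pairs also determine the worst-case halving time, with constants independent of the dimension.

The hypothesis cannot be replaced by $\rho(A)<\gamma$ for any $\gamma>1$. Nor is it enough to require nonexpansiveness only relative to the fixed point, in the manner of [7]. The operator of theorem 4(a) satisfies $\|F(x)-\xi\|_w\le\|x-\xi\|_w$ with $w=(1,2,1)$, because $1-f_1(x)\le1-x_1$ and $f_2(x)\le2(1-x_1)$.

We have not characterized the operators with $\mu(F)=1$ whose exact iterations converge from every single starting vector. For that problem, condition (iv) is sufficient but, as section 4.1 shows, not necessary.

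## Bibliography

1. Z. AlSharawi, J. S. Cánovas, and S. Kallel, Attractors in $k$-dimensional discrete systems of mixed monotonicity, arXiv:2402.14127, 2024.

2. G. M. Baudet, Asynchronous iterative methods for multiprocessors, Carnegie-Mellon University report, November 1976; *Journal of the ACM*, Vol. 25, 1978, pp. 226-244. (Section numbers refer to the report.)

3. D. P. Bertsekas, Distributed asynchronous computation of fixed points, *Mathematical Programming*, Vol. 27, 1983, pp. 107-120.

4. D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

5. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra and Its Applications*, Vol. 2, 1969, pp. 199-222.

6. W. A. Coppel, The solution of equations by iteration, *Proceedings of the Cambridge Philosophical Society*, Vol. 51, 1955, pp. 41-43.

7. M. N. El Tarazi, Some convergence results for asynchronous algorithms, *Numerische Mathematik*, Vol. 39, 1982, pp. 325-340.

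8. H. R. Feyzmahdavian and M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, arXiv:2109.04522, 2021.

9. D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *Journal of the ACM*, Vol. 33, 1986, pp. 224-248.

10. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

11. M. R. S. Kulenović and O. Merino, A global attractivity result for maps with invariant boxes, *Discrete and Continuous Dynamical Systems, Series B*, Vol. 6, 2006, pp. 97-110.

12. B. Lins, Nonexpansive maps with surjective displacement, arXiv:2108.03097, 2021.

13. E. J. McShane, Extension of range of functions, *Bulletin of the American Mathematical Society*, Vol. 40, 1934, pp. 837-842.

14. P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, Partially asynchronous, parallel algorithms for network flow and other problems, *SIAM Journal on Control and Optimization*, Vol. 28, 1990, pp. 678-710.

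15. J. N. Tsitsiklis, On the stability of asynchronous iterative processes, *Mathematical Systems Theory*, Vol. 20, 1987, pp. 137-153.

16. A. Üresin and M. Dubois, Parallel asynchronous algorithms for discrete data, *Journal of the ACM*, Vol. 37, 1990, pp. 588-606.
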